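# Exact Zero-Rate Thresholds of Linear Programming Decoding for Binary Symbol-Pair Read Channels with Worst-Case Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the largest fraction of worst-case pair errors that the linear programming (LP) decoder of Horii, Matsushima and Hirasawa can correct with binary linear codes of growing dimension. For maximum-likelihood (ML) decoding this fraction is known to be $3/8$. We prove that it is exactly $1/3$ when the LP uses the fundamental polytope of a parity-check matrix, even if redundant rows are allowed. It is exactly $11/32$ when that polytope may be replaced by any polytope containing the code. One explicit family of logarithmic dimension attains both values with LPs of polynomial size. With the exact codeword polytope, every fraction below $11/32$ is also attained at positive rate. Finally, the guarantee of $\lceil d_{fp}/2\rceil-1$ errors stated for this decoder, where $d_{fp}$ is the fractional pair distance, is false in general. We prove the guarantee $\lceil d_{fp}/3\rceil-1$ and show that its constant is optimal.

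## I. Introduction

A storage device may write symbols more finely than it can read them. Cassuto and Blaum [1] modeled this by the *symbol-pair read channel*, in which each read returns two adjacent symbols and errors are counted in pairs. A basic question for any decoder is how large a fraction of the pairs may be corrupted.

For ML decoding, the answer is governed by the pair distance. Yaakobi et al. [2] bounded the pair distance of cyclic codes, and Elishco et al. [3] gave Johnson and linear programming bounds on code size. Yang et al. [4] proved a Plotkin bound and constructed codes meeting it. Their results show that the largest fraction correctable by arbitrarily large binary codes is $3/8$. We call this kind of limit a *zero-rate threshold*.

Horii, Matsushima and Hirasawa [5] extended the LP decoder of Feldman et al. [6] to this channel. They observed a gap to ML decoding in simulations and suggested closing it with tighter relaxations. Related decoders for channels with memory were studied by Taghavi and Siegel [7] and by Kim and Pfister [8]. For memoryless channels, Vontobel and Koetter [9] bounded LP thresholds in terms of the check degree. On the binary symmetric channel, LP decoding loses nothing in zero-rate threshold, because simplex codes with all checks of weight three are decoded up to half their distance [10].

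In this paper, we show that the symbol-pair channel behaves differently, and we find the loss exactly. For binary linear codes of dimension $k\to\infty$, the thresholds are as follows.

- With the fundamental polytope of the best parity-check matrix, the threshold is $1/3$ (Theorem 2).
- With the best polytope containing the code, the threshold is $11/32$ (Theorem 3). Nonlinear codes do not raise it (Theorem 5).
- With the best polytope and a fraction $11/32-\varepsilon$ of errors, the best rate lies between $\Omega(\varepsilon^2)$ and $O(\varepsilon^2\log(1/\varepsilon))$ (Theorem 4).

Thus tightening the code polytope recovers exactly one quarter of the gap between $1/3$ and $3/8$. To our knowledge, neither LP threshold was known. We also correct the fractional pair distance guarantee of [5] (Theorem 1).

All results concern worst-case errors and LPs in which, as in [5], the code constrains the pair variables only through the bit variables.

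Section II fixes notation. Section III characterizes the number of correctable errors, Section IV derives the thresholds, and Section V concludes. The two extremal inequalities behind the exact values are proved in the appendices.

## II. Preliminaries

Let $\mathcal C$ be a binary linear $[n,k]$ code with $k\ge1$. Indices are taken modulo $n$. When $c$ is stored, the decoder receives pairs $y_0,\dots,y_{n-1}\in\{0,1\}^2$. A *pair error* is an index $i$ with $y_i\ne(c_i,c_{i+1})$.

A *relaxation* is a polytope $P$ with $\mathcal C\subseteq P\subseteq[0,1]^n$. The smallest one is $\operatorname{conv}\mathcal C$. The *fundamental polytope* $\mathcal Q(H)$ of a parity-check matrix $H$ consists of all $x\in[0,1]^n$ such that

$$\sum_{j\in J}x_j-\sum_{j\in I\setminus J}x_j\le |J|-1\tag{1}$$

for every row support $I$ and every $J\subseteq I$ of odd size. It is invariant under $x\mapsto(|x_i-c_i|)_i$ for $c\in\mathcal C$, and it equals $\operatorname{conv}\mathcal C$ when the Tanner graph has no cycle [6].

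Put $W_{fp}(x)=\sum_i\max\{x_i,x_{i+1}\}$. On binary words this is the pair weight. The *fractional pair distance* $d_{fp}$ is the minimum of $W_{fp}$ over the nonzero vertices of $\mathcal Q(H)$ [5].

For a real random variable $X$ with finite range, define

$$\operatorname{top}_\rho(X)=\max_{0\le w\le1,\ \mathbb Ew=\rho}\mathbb E[Xw]=\min_\theta\big\{\rho\theta+\mathbb E(X-\theta)_+\big\}.\tag{2}$$

The minimum is attained in the range of $X$. This functional is monotone, subadditive and positively homogeneous in $X$. For $X\ge0$ it equals $\int_0^\infty\min\{\rho,\Pr[X>z]\}\,dz$. Hence, if $X\ge0$ and $\mathbb EX>0$, then

$$\operatorname{top}_{\rho_0}(X)\le\tfrac12\mathbb EX\quad\Longrightarrow\quad\operatorname{top}_{\rho}(X)<\tfrac12\mathbb EX\ \text{ for all }\rho<\rho_0.\tag{3}$$

Our explicit codes are defined as follows. Let $n=4^k$, and let $g_0,\dots,g_{n-1}\in\mathbb F_2^k$ be a de Bruijn sequence, so that every ordered pair occurs exactly once as $(g_i,g_{i+1})$. Set

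$$\mathcal D_k=\{(\langle a,g_i\rangle)_i:a\in\mathbb F_2^k\}.$$

Every nonzero codeword has pair weight $3n/4$, so $\mathcal D_k$ attains the ML threshold. Throughout, $U$ and $V$ are independent and uniform on $\mathbb F_2^k$, and inner products take values in $\{0,1\}$.

## III. LP Decoding with Worst-Case Pair Errors

The variables of the LP in [5] are a point $x\in P$ and, for each $i$, a distribution $\tau_i$ on $\{0,1\}^2$ whose two bits have means $x_i$ and $x_{i+1}$. In [5], $P=\mathcal Q(H)$. The negative log-likelihood objective used there is equivalent to maximizing $\sum_i\tau_i(y_i)$.

For fixed $x$, the largest feasible value of $\tau_i(y_i)$ is $1-\|(x_i,x_{i+1})-y_i\|_\infty$. Eliminating the pair variables, as in [7], we see that the decoder minimizes

$$D_y(x)=\sum_i\|(x_i,x_{i+1})-y_i\|_\infty$$

over $P$. Decoding *succeeds* if the stored word is the unique minimizer. Let $t(P)$ be the largest $t$ such that decoding succeeds for every codeword and every pattern of at most $t$ pair errors.

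Put $M_i(x,c)=\max\{|x_i-c_i|,|x_{i+1}-c_{i+1}|\}$, and let $S_t(M)$ be the sum of the $t$ largest entries of $M$. The next lemma is the pair analogue of the pseudoweight criterion of Forney et al. [11].

**Lemma 1.** *We have $t(P)\ge t$ if and only if $S_t(M(x,c))<\frac12\sum_iM_i(x,c)$ for all $c\in\mathcal C$ and $x\in P\setminus\{c\}$.*

*Proof.* A correct position contributes $M_i$ to $D_y(x)-D_y(c)$. An erroneous position contributes at least $-M_i$, by the triangle inequality. This proves sufficiency.

Suppose the inequality fails for $x$ and $c$. Replacing $x$ by $(x+c)/2$, we may assume that all $M_i\le1/2$. At each of the $t$ positions with the largest $M_i$, flip one bit of the pair, choosing a bit that attains $M_i$. Each such position contributes exactly $-M_i$. Hence $D_y(x)\le D_y(c)$. ∎

By symmetry, it suffices to check $c=0$ when $P$ is $\mathcal Q(H)$ or $\operatorname{conv}\mathcal C$.

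We will use one special case repeatedly. Suppose that $M(x,c)\neq0$ has $N_1$ entries equal to some $\alpha>0$, has $N_2$ entries equal to $2\alpha$, and is zero elsewhere. Put $N=N_1+2N_2$. Then $S_t(M)=\alpha\min\{2t,\,t+N_2,\,N\}$, so Lemma 1 gives

$$t(P)<\max\{N/4,\ N_1/2\}.\tag{4}$$

**Theorem 1.** *For every $H$, $t(\mathcal Q(H))\ge\lceil d_{fp}/3\rceil-1$. For every $m\ge1$, there is a $[4m,3]$ code with a cycle-free Tanner graph for which $d_{fp}=3m$ and $t(\mathcal Q(H))\le m$.*

*Proof.* Suppose a nonzero $x\in\mathcal Q(H)$ and a set $E$ of size $t$ satisfy $\sum_{i\in E}M_i\ge\sum_{i\notin E}M_i$, where $M=M(x,0)$. After rescaling, $x=\sum_v\alpha_vv$ is a convex combination of nonzero vertices. Then

$$d_{fp}\le\sum_v\alpha_vW_{fp}(v)\le t+\sum_{i\notin E}(x_i+x_{i+1})\le t+2\sum_{i\in E}M_i\le3t.$$

The first claim now follows from Lemma 1.

For the second, let a codeword consist of $m$ copies of $u_1\oplus u_2\oplus u_3$ followed by $m$ copies of $(u_1,u_2,u_3)$. Four paths of equality checks and one check of weight four form a cycle-free Tanner graph. If $u$ has weight one or two, the codeword has $2m$ ones in $m$ or $m+1$ cyclic runs, with $m$ runs for $u=100$. Its pair weight is therefore $3m$ or $3m+1$. For $u=111$ the pair weight is $4m$. Thus $d_{fp}=3m$.

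Let $x$ be the average of the three codewords with $u$ of weight one. Then $M(x,0)$ has $m+1$ entries equal to $1$ and $3m-1$ entries equal to $1/3$. The former sum to strictly more than the latter, so $t(\mathcal Q(H))\le m$. ∎

In this example the failure at $m+1$ errors is strict, not a tie. For $m\ge3$ it contradicts Theorem 3 of [5] and the statement there that the LP is exact for cycle-free codes. The faulty step is Lemma 1 of [5]: a vertex of the LP need not project to a vertex of $\mathcal Q(H)$.

## IV. Analysis of the Zero-Rate Thresholds

### A. The Fundamental Polytope

**Theorem 2.** *For every $[n,k]$ binary linear code and every parity-check matrix $H$ of it,*

$$t(\mathcal Q(H))<\Big(\frac13+\frac2k\Big)n.$$

*For $\mathcal D_k$, the matrix $H$ consisting of all nonzero dual words of weight at most three satisfies $t(\mathcal Q(H))\ge\lceil n/3\rceil-1$.*

The proof needs two lemmas. For a subcode $\mathcal C'$, let $g_i$ be the linear functional $c\mapsto c_i$ on $\mathcal C'$, and let $L_i=\operatorname{span}\{g_i,g_{i+1}\}$.

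**Lemma 2.** *For every integer $1\le\ell\le k$, there is a subcode $\mathcal C'$ of dimension at least $k-\ell+1$ on which each nonzero functional lies in at most $2n/\ell$ of the spaces $L_i$.*

*Proof.* Start with $\mathcal C$. While some functional violates the condition, pass to its kernel. The sum $\sum_i\dim L_i$ starts at no more than $2n$ and drops by more than $2n/\ell$ at each step. So there are fewer than $\ell$ steps. ∎

**Lemma 3.** *Let $\varphi:\mathbb F_2^k\to[0,\infty)$ satisfy $\varphi(0)=0$ and $\varphi(u+v)\le\varphi(u)+\varphi(v)$. Then $M=\max\{\varphi(U),\varphi(V)\}$ satisfies $\operatorname{top}_{1/3}(M)\le\frac12\mathbb EM$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* The upper bound uses a two-level pseudocodeword, in the spirit of [9]. Apply Lemma 2 with $\ell=k$, and let $n'>0$ count the indices with $L_i\ne\{0\}$. Add nonzero functionals to a set $A$ one at a time, stopping as soon as

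$$N_2=|\{i:g_i\in A\text{ or }g_{i+1}\in A\}|$$

exceeds $n'/3$. Then $N_2\le n/3+2n/k$.

Let $\varphi$ be $0$ at the zero functional, $1/2$ on $A$, and $1/4$ elsewhere. This function is subadditive. Put $x_i=\varphi(g_i)$. The functionals in any check sum to zero, so (1) holds for $|J|=1$. It holds for $|J|\ge3$ because all $x_i\le1/2$. Hence $x\in\mathcal Q(H)$. Since $N_1=n'-N_2<2N_2$, inequality (4) gives $t(\mathcal Q(H))<N_2$.

Now consider $\mathcal D_k$. The checks of weight at most three say that $c_i$ is an additive function of $g_i$, so they define the code. By (1), every $x\in\mathcal Q(H)$ has the form $x_i=\varphi(g_i)$ with $\varphi$ as in Lemma 3. By the de Bruijn property, a uniformly random entry of $M(x,0)$ is distributed as $\max\{\varphi(U),\varphi(V)\}$. Lemma 3, (3) and Lemma 1 show that every $t<n/3$ is correctable. ∎

### B. Arbitrary Relaxations

**Theorem 3.** *For every $[n,k]$ binary linear code and every relaxation $P$,*

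$$t(P)<\Big(\frac{11}{32}+\frac2{\sqrt k}\Big)n.$$

*For $\mathcal D_k$, we have $t(\operatorname{conv}\mathcal D_k)\ge\lceil11n/32\rceil-1$.*

The code $\mathcal D_k$ has only $\sqrt n$ words, so this LP also has polynomial size. The upper bound comes from the midpoint of two codewords. The next lemma shows that, for $\mathcal D_k$, no other mixture of codewords gives a smaller fraction. For a probability distribution $\mu$ on $\mathbb F_2^k\setminus\{0\}$, put $\varphi_\mu(u)=\sum_a\mu(a)\langle a,u\rangle$, where the sum is real.

**Lemma 4.** *For every $\mu$, the variable $M=\max\{\varphi_\mu(U),\varphi_\mu(V)\}$ satisfies $\operatorname{top}_{11/32}(M)\le\frac12\mathbb EM$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.* Every nonzero point of $\operatorname{conv}\mathcal D_k$ is a positive multiple of $(\varphi_\mu(g_i))_i$ for some $\mu$. The lower bound follows from Lemma 4, (3) and Lemma 1.

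For the upper bound, write $t=t(P)$ and take $\mathcal C'$ from Lemma 2. The map

$$c\mapsto\big(c,\,c,\,c,\,c,\,(c_i\oplus c_{i+1})_i\big)$$

embeds $\mathcal C'$ as a linear code of length $5n$. Let $\delta$ be the relative Hamming distance of that code. Choose a nonzero $c\in\mathcal C'$ attaining it, so that

$$5n\delta=\sum_i\big(2c_i+2c_{i+1}+(c_i\oplus c_{i+1})\big).$$

Draw $c'$ uniformly from $\mathcal C'$, and let $x=(c+c')/2\in P\setminus\{0\}$. Put $\xi_i=2M_i(x,0)\in\{0,1,2\}$. Each bit of $c'$ is either uniform or identically zero, and it is uniform wherever $c$ is one. This gives the following values.

| $(c_i,c_{i+1})$ | range of $\xi_i$ | $\mathbb E\xi_i$ | $\Pr[\xi_i=1]$ |
|---|---|---|---|
| $00$ | $\{0,1\}$ | $\le3/4$ | $\le3/4$ |
| $01$ or $10$ | $\{1,2\}$ | $3/2$ | $1/2$ |
| $11$ | $\{1,2\}$ | $\le7/4$ | $\le1/2$ |

Lemma 1, applied to the point $c$ and the stored word $0$, gives $W_{fp}(c)>2t$. In the notation of (4), with $\alpha=1/2$, we obtain

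$$\mathbb EN\le\frac{3n+5n\delta}4,\qquad\mathbb EN_1\le\frac{3n-W_{fp}(c)}4\le\frac{3n}4-\frac t2.$$

The variables $\xi_i$ and $\xi_j$ are independent unless $L_i\cap L_j\ne\{0\}$. For each $i$, this happens for at most $6n/\ell$ indices $j$. Each $\xi_i$ takes two consecutive values, so both $N$ and $N_1$ have variance at most $3n^2/(2\ell)$. By Chebyshev's inequality, each exceeds its mean by $2n/\sqrt\ell$ or more with probability at most $3/8$. Choose $c'$ for which neither does. Then (4) yields

$$\frac tn<\max\Big\{\frac3{10},\ \frac3{16}+\frac{5\delta}{16}\Big\}+\frac1{\sqrt\ell}.\tag{5}$$

Take $\ell=\lceil k/2\rceil$, so that $\dim\mathcal C'\ge\ell$. Averaging over nonzero codewords gives $\delta\le\frac12\big(1+\frac1{2^\ell-1}\big)$. The right side of (5) is then at most $\frac{11}{32}+\frac{37}{32\sqrt\ell}<\frac{11}{32}+\frac2{\sqrt k}$. ∎

### C. Codes of Positive Rate

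**Theorem 4.**

*(a) Let $n$ be even and suppose $\rho=\frac{11}{32}-11\sqrt{k/n}\ge0$. Then some $[n,k]$ binary linear code has $t(\operatorname{conv}\mathcal C)\ge\lfloor\rho n\rfloor$.*

*(b) Let $0<\varepsilon<7/160$. Any sequence of binary linear codes and relaxations with $n\to\infty$ and $t(P)\ge(\frac{11}{32}-\varepsilon)n$ has limiting rate $O(\varepsilon^2\log(1/\varepsilon))$.*

*Proof.* (a) Choose the generator columns $g_0,\dots,g_{n-1}$ independently and uniformly from $\mathbb F_2^k$. For $\theta\in[0,1]$, define

$$f_{\mu,\theta}(u,v)=\big|\varphi_\mu(u)+(\varphi_\mu(v)-\varphi_\mu(u))_+-\theta\big|,$$

$$\Delta=\sup_{\mu,\theta}\Big\{\frac1n\sum_if_{\mu,\theta}(g_i,g_{i+1})-\mathbb Ef_{\mu,\theta}(U,V)\Big\}.$$

The even indices give $s=n/2$ independent samples of $(U,V)$, and so do the odd indices. We use four standard facts about the expected Rademacher complexity of a class on $s$ samples [14, Ch. 26]:

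- The expected one-sided uniform deviation is at most twice the complexity.
- Composition with a 1-Lipschitz function does not increase it.
- It is subadditive under sums of classes.
- It is at most $\sqrt{2\ln K/s}$ for the convex hull of $K$ functions bounded by one.

The classes $\{\varphi_\mu(u)\}$ and $\{\varphi_\mu(v)-\varphi_\mu(u)\}$ are such convex hulls with $K<2^k$. The constants $-\theta$ have complexity at most $1/(2\sqrt s)$. Therefore

$$\mathbb E\Delta\le2\Big(2\sqrt{\frac{2k\ln2}s}+\frac1{2\sqrt s}\Big)\le8.1\sqrt{k/n}.$$

Fix columns for which $\Delta\le8.1\sqrt{k/n}$.

Given $\mu$, let $\theta$ attain the minimum in (2) for the variable $M$ of Lemma 4. Since $2z_+=|z|+z$, that lemma says $\mathbb E|M-\theta|\le5\theta/16$. Together with $\mathbb EM\ge1/2$, this gives $\theta\ge8/21$.

Put $M_i=\max\{\varphi_\mu(g_i),\varphi_\mu(g_{i+1})\}$. For $t\le\rho n$,

$$2S_t(M)-\sum_iM_i\le\sum_i|M_i-\theta|-(n-2t)\theta\le n\big(\Delta-22\theta\sqrt{k/n}\big)<0,$$

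because $22\cdot8/21>8.1$. Taking $\mu$ to be a point mass shows that the code has dimension $k$. Lemma 1 finishes the proof.

(b) Suppose the rate tends to $R>0$ along a subsequence, and use (5) with $\ell=\lceil\sqrt k\rceil$. The embedded codes have rate at least $R/5-o(1)$. Since $\frac{11}{32}-\varepsilon>\frac3{10}$, their relative distance is at least $\delta_0-o(1)$, where $\delta_0=\frac12-\frac{16}5\varepsilon$. The bound of McEliece et al. [13], with $h$ the binary entropy, gives

$$R/5\le h\Big(\tfrac12-\sqrt{\delta_0(1-\delta_0)}\Big)=O(\varepsilon^2\log(1/\varepsilon)).\qquad∎$$

### D. Nonlinear Codes

The definition of $t(P)$, Lemma 1 and inequality (4) do not use linearity.

**Theorem 5.** *For every binary code with at least $2^k$ words and every relaxation $P$, we have $t(P)\le\big(\frac{11}{32}+O(k^{-1/4})\big)n$.*

*Proof.* First let $c,c',c''$ be independent draws from any distribution on the code. Put $x=(c'+c'')/2$ and $\xi_i=2M_i(x,c)$. Then $\xi_i\ge1$ when the three $i$th pairs are not all equal. Also, $\xi_i=2$ when $c$ differs from both other words in some coordinate of the pair.

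Let $q$ be the law of the $i$th pair, let $p,p'$ be its two bit means, and let $\bar z$ denote the complement of $z$. Inclusion-exclusion gives

$$\mathbb E\xi_i=1+p(1-p)+p'(1-p')-\sum_zq(z)\big(q(z)^2+q(\bar z)^2\big).$$

The last sum is at least $(\sigma^3+(1-\sigma)^3)/2\ge1/8$, where $\sigma=q(00)+q(11)$. Hence $\mathbb E\xi_i\le11/8$. By symmetry among the three words, $\Pr[\xi_i=2]\ge\frac13\Pr[\xi_i\ge1]$. So, in the notation of (4), $\mathbb EN\le11n/8$, and $\Gamma=N_1/2-N/4$ has $\mathbb E\Gamma\le0$.

To make $\Gamma$ concentrate, we use the conditioning argument of [15]. Let $X_i$ be the $i$th pair of a uniform codeword, and let $\ell=\lceil k/4\rceil$. Apply the chain rule to $\ell$ random positions. It yields a list $B$ of fewer than $\ell$ of the variables $X_i$ such that

$$n^{-2}\sum_{i,j}I(X_i;X_j\mid B)\le(\ln4)/\ell.$$

Draw $B$, and then draw $c,c',c''$ independently given $B$. Taking three copies triples each conditional mutual information. Since $\Gamma$ is a sum of bounded functions of single pair positions, Pinsker's and Jensen's inequalities give $\mathbb E\operatorname{Var}(\Gamma\mid B)=O(n^2/\sqrt\ell)$. As $\mathbb E[\Gamma\mid B]\le0$, it follows that $\mathbb E\Gamma_+=O(n\ell^{-1/4})$.

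Moreover, $\Pr[c=c']\le4^{\ell-1}/2^k\le2^{-k/2}$. By (4), we always have $t(P)\le N/4+\Gamma_++n\mathbf 1[c=c']$. Taking expectations proves the theorem. ∎

## V. Conclusion

Against worst-case pair errors, the zero-rate threshold of LP decoding is $1/3$ with fundamental polytopes and $11/32$ with arbitrary code polytopes, while that of ML decoding is $3/8$. An LP that passes $11/32$ must therefore link the pair variables to the code by more than their bit marginals.

Some questions remain. Our polynomial-size LPs use codes of vanishing rate, and Theorem 4(a) uses a polytope with exponentially many vertices. We do not know whether $1/3$ can be approached at positive rate with fundamental polytopes, or $11/32$ with LPs of polynomial size. The corresponding thresholds for longer read windows are also of interest.

## Appendix A: Proof of Lemma 3

Let $A_z=\{u:\varphi(u)\le z\}$, and let $F(z)$ be its density in $\mathbb F_2^k$. Then $\Pr[M>z]=1-F(z)^2$, and the integral form of $\operatorname{top}_\rho$ gives

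$$\mathbb EM-2\operatorname{top}_{1/3}(M)=\int_0^\infty\Big[\big(\tfrac13-F^2\big)_+-\big(\tfrac13-|F^2-\tfrac23|\big)_+\Big]dz=\int_0^{1/3}\big(|J_\varepsilon|-|I_\varepsilon|\big)\,d\varepsilon.$$

Here $|\cdot|$ denotes the length of the intervals

$$J_\varepsilon=\{z\ge0:F(z)^2\le\varepsilon\},\qquad I_\varepsilon=\{z\ge0:|F(z)^2-\tfrac23|<\varepsilon\}.$$

Fix $0<\varepsilon<1/3$. It suffices to show that every $w$ with $0\le w<|I_\varepsilon|$ lies in $J_\varepsilon$.

Choose $z$ such that $z$ and $z+w$ both lie in $I_\varepsilon$. Put $A=A_w$ and $B=A_z$, and let $\alpha,\beta,\gamma$ be the densities of $A$, $B$ and $A+B$. Since $0\in A$ and $\varphi$ is subadditive, $B\subseteq A+B\subseteq A_{z+w}$. Hence

$$\tfrac23-\varepsilon<\beta^2\le\gamma^2<\tfrac23+\varepsilon<1.$$

We must prove $\alpha^2\le\varepsilon$.

*Case 1: $\varepsilon\ge1/9$.* Since $A+B$ is not the whole group, $\alpha+\beta\le1$. The function $\sqrt\varepsilon+\sqrt{2/3-\varepsilon}$ increases on $[1/9,1/3]$ and exceeds $1$ at $1/9$. Thus $\alpha<1-\sqrt{2/3-\varepsilon}<\sqrt\varepsilon$.

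*Case 2: $\varepsilon<1/9$.* Let $K$ be the stabilizer of $A+B$. Its density is $2^{-j}$ for some $j\ge1$. Kneser's theorem [12] states, for cardinalities, that

$$|A+B|\ge|A+K|+|B+K|-|K|.$$

If $A\not\subseteq K$, then $|A+K|\ge2|K|$, so $\gamma-\beta\ge\alpha/2$. On the other hand, $\gamma-\beta=(\gamma^2-\beta^2)/(\gamma+\beta)<3\varepsilon/\sqrt5$. Therefore $\alpha^2<36\varepsilon^2/5<\varepsilon$.

If $A\subseteq K$, then $\alpha\le2^{-j}$. Write $\gamma=y/2^j$ with $y$ an integer. The integer $3y^2-2\cdot4^j$ is nonzero, since $3$ does not divide it. It is congruent to $0$, $3$ or $4$ modulo $8$, so its absolute value is at least $3$. Therefore $\alpha^2\le4^{-j}\le|\gamma^2-\frac23|<\varepsilon$. ∎

## Appendix B: Proof of Lemma 4

Put $\chi_a(u)=2\langle a,u\rangle-1$ and $\psi=2\varphi_\mu-1=\sum_a\mu(a)\chi_a$. For a function $Z$ on $\mathbb F_2^k$, define

$$\Phi(Z)=32\operatorname{top}_{11/32}\big(\max\{Z(U),Z(V)\}\big).$$

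This functional is subadditive and positively homogeneous. The lemma is equivalent to

$$\Phi(\psi)\le5+16\,\mathbb E\max\{\psi(U),\psi(V)\}.\tag{6}$$

**Reduction to unweighted sums.** List the support of $\mu$ as $a_1,a_2,\dots$ in order of nonincreasing mass. Let $Z_m=\chi_{a_1}+\dots+\chi_{a_m}$, and let $r_m$ be the rank of $a_1,\dots,a_m$. Put $w_m=\mu(a_m)-\mu(a_{m+1})\ge0$, with mass zero after the end of the list. Then

$$\psi=\sum_mw_mZ_m,\qquad\sum_mm\,w_m=1.$$

Extract a basis $b_1,\dots,b_r$ greedily from the list, and put $W=\sum_{l=1}^r2^{-l}\chi_{b_l}$. The variable $W(U)$ is uniform on the points $-1+(2j+1)2^{-r}$ for $0\le j<2^r$.

Let $U^*$ be whichever of $U,V$ has the larger value of $W$, with ties broken by a fair coin. Then $U^*$ has density $1+W$ with respect to the uniform distribution. Exactly $b_1,\dots,b_{r_m}$ occur among $a_1,\dots,a_m$. Orthogonality of the $\chi_a$ therefore gives

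$$\mathbb E\max\{\psi(U),\psi(V)\}\ge\mathbb E\psi(U^*)=\sum_mw_m(1-2^{-r_m}).$$

Thus (6) follows from the next claim.

**Claim.** *If $Z$ is the sum of $\chi_a$ over $m$ distinct nonzero vectors of rank $r$, then*

$$\Phi(Z)\le5m+16-2^{4-r}.$$

By (2), for every $\theta$ we have

$$\Phi(Z)\le11\theta+32\,\mathbb E\big(\max\{Z(U),Z(V)\}-\theta\big)_+.\tag{7}$$

In particular, $\Phi(Z)\le11\max Z$.

**The cases $m\le3$.** For $m\le2$ we have $r=m$, and $\Phi(Z)\le11m$ suffices. For $m=3$ and $r=2$, we have $Z\le1$, so $\Phi(Z)\le11$. For $m=r=3$, taking $\theta=1$ gives $\Phi(Z)\le11+64\cdot\frac{15}{64}=26\le29$.

**The cases $4\le m\le6$, and all cases of rank three.** We first show that $\Phi(Z)\le30$ when $m=4$. There are three possibilities.

- The vectors are independent. Then $\theta=2$ gives $22+64\cdot\frac{31}{256}<30$.
- Three of them sum to zero. Then $Z\le2$, so $\Phi(Z)\le22$.
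- All four sum to zero. Then $Z\in\{-4,0,4\}$ and $\Pr[Z=4]=1/8$, so $\theta=0$ gives $128\cdot\frac{15}{64}=30$.

For $m\ge4$, the function $Z$ is $m/4$ times the average of its four-term subsums. Hence $\Phi(Z)\le15m/2$. This proves the claim for $m=4,5$, where $r\ge3$, and for $m=6$ with $r\ge4$.

If $r=3$ and $m\in\{6,7\}$, note that the sum of $\chi_a$ over all seven nonzero vectors of the span is at most $1$. So $Z\le2$ and $\Phi(Z)\le22$.

It remains to prove $\Phi(Z)\le5m+15$ for $m\ge7$, where we may assume $r\ge4$. We have $|Z|\le m$ and $Z\equiv m\pmod2$. Also

$$\mathbb EZ=0,\qquad\mathbb EZ^2=m,\qquad\mathbb EZ^3\le0.$$

The last inequality holds because $\mathbb E[\chi_a\chi_b\chi_c]$ is $-1$ if $a+b+c=0$ and is $0$ otherwise. Put $Y=(Z-\theta)_+$ and $\eta=\mathbb EY$. Then (7) gives

$$\Phi(Z)\le11\theta+64\eta.\tag{8}$$

**The cases $m=7,8,9$.** In each row below, $p(z)\ge\kappa(z-\theta)_+$ at every integer $z\in[-m,m]$ with $z\equiv m\pmod2$. Indeed, $p$ is nonnegative at all such integers, and the three that exceed $\theta$ are checked by substitution. The moments of $Z$ bound $\mathbb Ep(Z)$, and hence $\eta$.

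| $m$ | $p(z)$ | $\kappa$ | $\theta$ | $\mathbb Ep(Z)\le$ | $\eta\le$ |
|---|---|---|---|---|---|
| 7 | $(z^2-1)(z+7)$ | 104 | $29/13$ | 42 | $21/52$ |
| 8 | $z(z+2)(z+8)$ | 192 | $5/2$ | 80 | $5/12$ |
| 9 | $(z^2-1)(z+9)$ | 216 | $31/9$ | 72 | $1/3$ |

For $m=8$, (8) gives $\Phi(Z)<54.2<55$. For $m=9$, it gives $\Phi(Z)<59.3<60$.

For $m=7$, we have $Y\le62/13$. An independent copy $Y'$ therefore satisfies $\min\{Y,Y'\}\ge\frac{13}{62}YY'$. So (7) gives

$$\Phi(Z)\le\frac{319}{13}+32\Big(2\eta-\frac{13}{62}\eta^2\Big).$$

The right side increases with $\eta$ on $[0,21/52]$, and at the endpoint it is less than $49.3<50$.

**The cases $m\ge10$.** Let $p(z)=(z+1)^2(z+m)$. Then $p(Z)\ge0$ and $\mathbb Ep(Z)\le m(m+3)$. Put

$$z_0=\frac{5m+15}{11},\qquad\theta=z_0-\frac{p(z_0)}{p'(z_0)}.$$

The polynomial $p$ is convex on $[-1,\infty)$ and vanishes at $-1$. Its tangent at $z_0$ thus shows that $\theta\ge-1$ and $Y\le p(Z)/p'(z_0)$. By (8),

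$$\Phi(Z)\le11z_0-\frac{11p(z_0)-64m(m+3)}{p'(z_0)}.$$

Writing $m=10+d$, we find that $121$ times the numerator equals

$$(5m+26)^2(16m+15)-7744\,m(m+3)=400d^3+8791d^2+47304d+4080>0.$$

Hence $\Phi(Z)\le11z_0=5m+15$. This proves the claim and the lemma. ∎
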